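\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs,cite}
\allowdisplaybreaks

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}

\def\mE{\mathbb{E}}
\def\mR{\mathbb{R}}
\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}
\def\bz{\boldsymbol{z}}
\def\bg{\boldsymbol{g}}
\def\bs{\boldsymbol{s}}
\def\bn{\boldsymbol{n}}
\def\br{\boldsymbol{r}}
\def\bth{\boldsymbol{\theta}}
\def\bpi{\boldsymbol{\pi}}
\def\bxi{\boldsymbol{\xi}}
\def\bphi{\boldsymbol{\phi}}
\def\nZ{\boldsymbol{\mathcal{Z}}}
\def\cZ{\check{\boldsymbol{\mathcal{Z}}}}
\def\nG{\boldsymbol{\mathcal{G}}}
\def\nS{\boldsymbol{\mathcal{S}}}
\def\nN{\boldsymbol{\mathcal{N}}}
\def\nD{\boldsymbol{\mathcal{D}}}
\def\nU{\boldsymbol{\mathcal{U}}}
\def\mA{\mathcal{A}}
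\def\mB{\mathcal{B}}
\def\mC{\mathcal{C}}
\def\mH{\mathcal{H}}
\def\mM{\mathcal{M}}
\def\mW{\mathcal{W}}
\def\mJ{\mathcal{J}}
\def\lb{\underline{\lambda}_b}
\def\Ion{\mathbb{I}_{\mathrm{online}}}

\title{A Short Proof of the \textbf{DAMA} Performance Bound for Decentralized Nonconvex Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textbf{DAMA}, introduced by Cai, Alghunaim, and Sayed, is a family of decentralized algorithms for nonconvex Polyak--{\L}ojasiewicz (PL) minimax problems. It pairs exact diffusion, EXTRA, or gradient tracking with a gradient estimator that includes STORM, PAGE, and Loopless SARAH. Its main theorem is one performance bound for the whole family. The original proof starts from a transformed recursion and continues in a second paper. In this work, we give a short, self-contained proof from three inequalities: i) the consensus error is a convolution of the gradient increments, and is bounded by the triangle inequality, ii) a single innovation sequence controls both the average error of the estimator and the increments of its local errors, and iii) the network centroid satisfies a deterministic descent inequality. We obtain the bound with numerical constants under three explicit step-size conditions, for online and offline problems together. Four of the six coefficients in the original bound never arise.
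\end{abstract}

\section{Introduction}

Adversarial training, robust learning, and fair classification lead to minimax problems whose data are often spread over a network. We consider $K$ agents that communicate with their neighbors in order to solve
\begin{subequations}
\begin{align}
&\min_{x\in\mR^{d_1}}\max_{y\in\mR^{d_2}} J(x,y)=\frac1K\sum_{k=1}^K J_k(x,y),\\
&\text{where } J_k(x,y)=\mE\, Q_k(x,y;\bxi_k).
\end{align}
\end{subequations}
The sample $\bxi_k$ comes from a data stream (\textbf{online}) or is uniform over a finite local data set (\textbf{offline}). The cost may be nonconvex in $x$, and it satisfies the PL condition in $y$.

Cai, Alghunaim, and Sayed \cite{dama1} proposed the framework \textbf{DAMA} for this problem and stated a general performance bound for it \cite[Theorem~1]{dama1}. Their argument introduces auxiliary variables, brings a transition matrix to diagonal or scaled Jordan form, and studies coupled errors in the new coordinates. These preparations take a subsection and an appendix of \cite{dama1}, and the estimates are the subject of the companion paper \cite{dama2}. However, the cost is only ever evaluated at the primal iterates. This raises a first question:

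\textit{\textbf{Q1: Can the bound be proved directly from the primal iterates?}}

A second difficulty is that the estimation error acts in two ways. Its network average perturbs the centroid, and its increments drive the agents apart. Both effects feed back into the estimator, and the bound of \cite{dama1} has six coefficients to account for the outcome. We therefore ask:

\textit{\textbf{Q2: Can one quantity control both effects of the estimation error?}}

Both answers are positive, and together they reduce the feedback to one scalar inequality.

\subsection{Related works}

The primal--dual description of exact diffusion (ED) \cite{ed}, EXTRA \cite{extra}, and gradient tracking (GT) \cite{diging} used in \cite{dama1}, and the idea of the transformation, go back to \cite{aryu,suda}. The estimator combines STORM \cite{storm}, PAGE \cite{page}, and Loopless SARAH \cite{l2s}. Particular combinations have been analyzed separately: STORM with GT in \cite{xin,xian}, PAGE with GT and multi-step mixing in \cite{dream}, and accelerated momentum with ED in \cite{icassp}. The only proof of the general bound that we know of is the one in \cite{dama1,dama2}.

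Several of our tools are borrowed. Eliminating the dual variable is standard, and \cite{dama1} does so to identify special cases. The disagreement recursion is unrolled in the analyses of D$^2$ \cite{d2} and GT \cite{kls}. Closest to our network estimate is the work of Alghunaim, Cai, and Sayed \cite{spectral}. For stochastic GT on strongly convex minimization problems, they write the disagreement as a convolution and use the $\ell_1$ and $\ell_2$ gains of its kernel. Closing a cycle of inequalities between trajectory norms is the small-gain method of \cite{diging}. Our potential function is of the type used in \cite{ykh,yolh}, and paying for the estimation error with the squared step length is familiar from \cite{page,xin}. The PL error bound is from \cite{karimi}, and we reprove it by the usual argument in the style of Ekeland \cite{ekeland}. Our bound on the envelope function is a one-sided substitute for the Danskin-type lemma of \cite{nouiehed}.

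\subsection{Main contributions}

\begin{itemize}
\item We prove \cite[Theorem~1]{dama1} for general combination matrices and the general estimator (Corollary~\ref{cor:main}). The proof uses no auxiliary variables, no recursion for the dual gap, and no differentiability of the envelope function. No convergence lemma is quoted.
\item The main simplification is Lemma~\ref{lem:est}. We write the estimator as one recursion with a random weight $\theta\in[0,1]$. The inequality $\theta^2+(1-\theta)^2\le1$ then shows that the error increments carry at most twice the energy of the innovations. The noise that passes through the network is thus absorbed by a term that is already present for the centroid.
\item The resulting bound is explicit and has four terms (Theorem~\ref{thm:main}). It recovers the performance bounds listed in \cite{dama1} for specific strategies. We claim a simpler proof and statement, not faster rates.
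\end{itemize}

The companion paper \cite{dama2} was not available to us. We therefore take the theorem as printed in \cite{dama1}, and comparisons refer to the part of the proof given there. That statement leaves the hyperparameter conditions and the three initial quantities unspecified. We specify them in \eqref{eq:steps}, Corollary~\ref{cor:main}, and \eqref{eq:init}.

\textbf{Notation.} Bold symbols are random. We write $z=\mathrm{col}\{x,y\}\in\mR^d$ with $d=d_1+d_2$. A network vector $\mathcal U=\mathrm{col}\{u_1,\dots,u_K\}$ has centroid $u_c=\frac1K\sum_ku_k$ and \emph{normalized} norm $\|\mathcal U\|^2=\frac1K\sum_k\|u_k\|^2$. The orthogonal projection $\mathcal U\mapsto\mathds 1_K\otimes u_c$ is denoted by $\Pi$, and matrices carry the spectral norm. For a random sequence of vectors or network vectors, we set
\begin{align}
\delta\nU_i\triangleq\nU_i-\nU_{i-1},\qquad
\|\nU\|_T\triangleq\Big(\sum_{i=0}^{T-1}\mE\|\nU_i\|^2\Big)^{1/2}.
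\end{align}
This trajectory norm satisfies the triangle inequality. It does not increase when a sequence is delayed and padded with zeros.

\section{Algorithm description}

We recall \cite[Algorithm~4]{dama1}, with the two variables stacked so that each estimate is needed only once.

\subsection{Decentralized learning framework}

At round $i$, agent $k$ holds an iterate $\bz_{k,i}$ and an estimate $\bg_{k,i}$ of $\nabla J_k(\bz_{k,i})$. The corresponding network vectors are $\nZ_i$, $\nG_i$, and $\nabla\mJ(\nZ_i)\triangleq\mathrm{col}\{\nabla J_k(\bz_{k,i})\}_{k=1}^K$. Given step sizes $\mu_x,\mu_y>0$, let $M=\mathrm{blkdiag}\{\mu_xI_{d_1},-\mu_yI_{d_2}\}$ and $\mM=I_K\otimes M$. The recursion is
\begin{subequations}\label{eq:dama}
\begin{align}
\nZ_{i+1}&=\mA(\mC\nZ_i-\mM\nG_i)-\mB\nD_i,\label{eq:primal}\\
\nD_{i+1}&=\nD_i+\mB\nZ_{i+1}.\label{eq:dual}
\end{align}
\end{subequations}
Here $\mA$ acts as a matrix $\mA_x$ on the stacked $x$-blocks and as a matrix $\mA_y$ on the stacked $y$-blocks, and likewise for $\mB$ and $\mC$. Table~\ref{tab:choices} lists the usual choices. The agents start from a common point $z_0=\mathrm{col}\{x_0,y_0\}$ with $\nD_0=0$. Other initializations are treated in Section~\ref{sec:main}.

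\begin{table}[!htbp]
\centering
\caption{The five strategies of \cite{dama1}, where $\mW=W\otimes I_d$ and $W$ is the combination matrix.}
\label{tab:choices}
\begin{tabular}{lccccc}
\toprule
 & ED & EXTRA & ATC-GT & semi-ATC-GT & non-ATC-GT\\
\midrule
$\mA$ & $\mW$ & $I$ & $\mW^2$ & $\mW$ & $I$\\
$\mB$ & $(I-\mW)^{1/2}$ & $(I-\mW)^{1/2}$ & $I-\mW$ & $I-\mW$ & $I-\mW$\\
$\mC$ & $I$ & $\mW$ & $I$ & $\mW$ & $\mW^2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Probabilistic gradient estimator}

Fix $p,\beta\in[0,1]$ with $\bar\beta\triangleq p+\beta-p\beta>0$, and batch sizes $b_0,b,B\ge1$. At round $0$, each agent draws $b_0$ samples. At round $i\ge1$, the agents share a fresh coin $\bpi_i\sim\mathrm{Bernoulli}(p)$. If $\bpi_i=0$, each agent draws $b$ samples. If $\bpi_i=1$, it draws $B$ samples (online) or takes its entire data set (offline). Let $Q_{k,i}$ be the mean loss over the batch of agent $k$ at round $i$. All branches of the estimator \textbf{GRACE} are then given by
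\begin{align}
\bg_{k,i}=\nabla Q_{k,i}(\bz_{k,i})+\bth_i\big(\bg_{k,i-1}-\nabla Q_{k,i}(\bz_{k,i-1})\big),
\label{eq:grace}
\end{align}
where $\bth_0=0$ and $\bth_i=(1-\bpi_i)(1-\beta)$ for $i\ge1$. For $i\ge0$, the estimation error is $\nS_i\triangleq\nG_i-\nabla\mJ(\nZ_i)$, with blocks $\bs_{k,i}$. The consensus error is $\cZ_i\triangleq(I-\Pi)\nZ_i$. By convention, $\nZ_{-1}=\nZ_0$ and $\nG_{-1}=\nS_{-1}=0$.

\section{Theoretical results}

We state the assumptions, then the basic estimates, and then the performance bound.

\subsection{Assumptions}

We work under the four assumptions of \cite{dama1}.

\begin{Assumption}[\textbf{Cost function}]\label{as:cost}
The envelope $P(x)=\max_yJ(x,y)$ satisfies $P^\star\triangleq\inf_xP(x)>-\infty$. For some $\nu>0$ and all $x,y$,
\begin{align}
\|\nabla_yJ(x,y)\|^2\ge2\nu\big(P(x)-J(x,y)\big).\label{eq:pl}
\end{align}
\end{Assumption}

\begin{Assumption}[\textbf{Expected smoothness}]\label{as:smooth}
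For $w\in\{x,y\}$ and all $k,z,z'$,
\begin{align}
\mE\|\nabla_wQ_k(z;\bxi_k)-\nabla_wQ_k(z';\bxi_k)\|^2\le L_f^2\|z-z'\|^2.
\end{align}
\end{Assumption}

\begin{Assumption}[\textbf{Gradient noise process}]\label{as:noise}
All samples are drawn independently of one another and of the coins. For $w\in\{x,y\}$, the gradient $\nabla_wQ_k(z;\bxi_k)$ has mean $\nabla_wJ_k(z)$ and variance at most $\sigma^2$.
\end{Assumption}

By Jensen's inequality, the partial gradients of $J_k$ and $J$ are $L_f$-Lipschitz, and the full gradients are Lipschitz with constant $L\triangleq\sqrt2L_f$. As usual, $\kappa\triangleq L_f/\nu\ge1$. This is automatic unless $J$ is independent of $y$, because smoothness gives $\|\nabla_yJ\|^2\le2L_f(P-J)$.

\begin{Assumption}[\textbf{Combination matrices}]\label{as:matrix}
The matrix $W$ is symmetric, doubly stochastic, and primitive. For $w\in\{x,y\}$, the matrices $\mA_w,\mB_w,\mC_w$ are symmetric, and $\mA_w,\mB_w^2,\mC_w$ are polynomials in $W\otimes I$. Moreover, $\mA_w$ and $\mC_w$ are doubly stochastic, and the null space of $\mB_w$ is the consensus subspace.
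\end{Assumption}

Thus $\mA,\mB^2,\mC,\mM,\Pi$ commute, $\Pi\mA=\Pi\mC=\Pi$, and $\Pi\mB=\mB\Pi=0$. On the range of $I-\Pi$, let $\lambda$ and $\lambda_a$ be the norms of $\mW$ and $\mA$, and let $\lb^2>0$ be the smallest eigenvalue of $\mB^2$. The initial quantities are
\begin{align}
G_{p,0}\triangleq P(x_0)-P^\star,\qquad
\Delta_{c,0}\triangleq P(x_0)-J(z_0),\qquad
\zeta_0\triangleq\|(\mA-\Pi)\nabla\mJ(\nZ_0)\|.\label{eq:init}
\end{align}
Using $\nG_0$ in place of the true gradients would only increase $\zeta_0^2$ in expectation. By induction on $i$, all iterates and estimates have finite second moments, so every trajectory norm below is finite.

\subsection{Fundamental estimates}

The network enters through the kernel
\begin{align}
\mH_{-1}=0,\qquad\mH_0=I-\Pi,\qquad
\mH_{n+1}=(I+\mA\mC-\mB^2)\mH_n-\mA\mC\,\mH_{n-1}\label{eq:kernel}
\end{align}
and its two gains
\begin{align}
\Gamma_1\triangleq\sum_{n\ge0}\|\mH_n\mA\|,\qquad
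\Gamma_2\triangleq\Big(\sum_{n\ge0}\|\mH_n\|^2\Big)^{1/2}.
\end{align}
We assume that both gains are finite. Lemma~\ref{lem:gain} below shows that this follows from the stability condition $\rho<1$, which the bound of \cite{dama1} presupposes. Assumptions \ref{as:cost}--\ref{as:matrix} are in force throughout.

\begin{Lemma}[\textbf{Consensus error}]\label{lem:net}
The centroid satisfies $\bz_{c,i+1}=\bz_{c,i}-M\bg_{c,i}$. If $\mu_x\le\mu_y$, then
\begin{align}
\|\cZ\|_T\le\mu_y\Gamma_2\zeta_0+\mu_y\Gamma_1\big(L\|\delta\nZ\|_T+\|\delta\nS\|_T\big).\label{eq:net}
\end{align}
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:net}.
\end{proof}

The next lemma answers Q2. Let $\Ion$ be $1$ in the online case and $0$ in the offline case.

\begin{Lemma}[\textbf{Estimation error}]\label{lem:est}
With $\eta^2\triangleq2\sigma^2\big(\frac1{b_0}+\frac{T\beta^2}{b}+\frac{Tp}{B}\Ion\big)$, it holds that
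\begin{align}
\max\Big\{\sqrt{K\bar\beta}\,\|\bs_c\|_T,\ \frac1{\sqrt2}\|\delta\nS\|_T\Big\}
\le\eta+\frac{L}{\sqrt b}\|\delta\nZ\|_T.\label{eq:est}
\end{align}
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:est}.
\end{proof}

The minimax structure is used only in the following deterministic statement.

\begin{Lemma}[\textbf{Inexact descent--ascent step}]\label{lem:desc}
Suppose that $\omega\triangleq16\kappa^2\mu_x/\mu_y\le1$ and $L\mu_y\le1/2$. Let
$V(z)\triangleq P(x)-P^\star+\omega\big(P(x)-J(z)\big)\ge0$.
For all $z,g\in\mR^d$, the point $z^+=z-Mg$ satisfies
\begin{align}
\|\nabla J(z)\|^2+\frac{8\kappa^2}{\mu_y^2}\|z^+-z\|^2
\le\frac2{\mu_x}\big(V(z)-V(z^+)\big)+16\kappa^2\|g-\nabla J(z)\|^2.\label{eq:desc}
\end{align}
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:desc}.
\end{proof}

\subsection{Main result}\label{sec:main}

The three lemmas give a bound for every choice of the estimator parameters.

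\begin{Theorem}[\textbf{Main result}]\label{thm:main}
Let Assumptions \ref{as:cost}--\ref{as:matrix} hold, let $m\triangleq\max\{1,1/(bK\bar\beta)\}$, and suppose that
\begin{align}
16\kappa^2\mu_x\le\mu_y,\qquad 6\sqrt m\,L\mu_y\le1,\qquad 10\,\Gamma_1L\mu_y\le1.\label{eq:steps}
\end{align}
Then, for every $T\ge1$,
\begin{align}
\frac1T\sum_{i=0}^{T-1}\mE\|\nabla J(\bz_{c,i})\|^2
\le\frac{2G_{p,0}}{T\mu_x}
+32\kappa^2\Big(\frac{\Delta_{c,0}}{T\mu_y}
+\frac{72\,mL^2\Gamma_2^2\mu_y^2\zeta_0^2}{T}+4\chi^2e'\sigma^2\Big),\label{eq:main}
\end{align}
where
\begin{align}
e'\triangleq\frac1{b_0\bar\beta KT}+\frac{\beta^2}{Kb\bar\beta}+\frac{p}{KB\bar\beta}\Ion,
\qquad\chi\triangleq1+9\,\Gamma_1L\mu_y\sqrt{mK\bar\beta}.
\end{align}
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

It remains to express the gains in the notation of \cite{dama1}. Consider a common eigenvector of $\mA,\mB^2,\mC$ in the range of $I-\Pi$, with eigenvalues $\alpha_a,\alpha_b^2,\alpha_c$, where $\alpha_b\ge\lb$. Associate with it the matrix
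\begin{align}
G=\begin{bmatrix}\alpha_a\alpha_c-\alpha_b^2&-\alpha_b\\ \alpha_b&1\end{bmatrix}.
\end{align}
Up to a permutation, the transition matrices $\mathcal P_x,\mathcal P_y$ of \cite{dama1} are direct sums of these blocks. That work fixes factorizations $\mathcal P_w=\widehat{\mathcal Q}_w\mathcal T_w\widehat{\mathcal Q}_w^{-1}$ and sets $\rho\triangleq\max_w\|\mathcal T_w\|<1$. We put $v\triangleq\max_w\|\widehat{\mathcal Q}_w\|\|\widehat{\mathcal Q}_w^{-1}\|$. How the factorizations are constructed plays no role here.

\begin{Lemma}[\textbf{Network gains}]\label{lem:gain}
For any such factorizations,
\begin{align}
\Gamma_1\le\frac{v\lambda_a}{(1-\rho)\lb},\qquad
\Gamma_2^2\le\frac{v^2}{(1-\rho)\lb^2}.\label{eq:gain}
\end{align}
For the strategies of Table~\ref{tab:choices} with $W\succeq0$, the same inequalities hold with $(v,\rho)$ replaced by $(2,\sqrt\lambda)$, and also with $v$ alone replaced by $4$.
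\end{Lemma}
\begin{proof}
See Appendix~\ref{app:gain}.
\end{proof}

\begin{Corollary}[\textbf{Theorem 1 of \cite{dama1}}]\label{cor:main}
Let Assumptions \ref{as:cost}--\ref{as:matrix} hold, and choose hyperparameters that satisfy $bK\bar\beta\le1$ and \eqref{eq:steps}. Then
\begin{align}
&\frac1T\sum_{i=0}^{T-1}\Big(\mE\|\nabla_xJ(\bx_{c,i},\by_{c,i})\|^2+\mE\|\nabla_yJ(\bx_{c,i},\by_{c,i})\|^2\Big)\notag\\
&\le\frac{2G_{p,0}}{T\mu_x}+32\kappa^2\Big(\frac{\Delta_{c,0}}{T\mu_y}+\frac{144\,v^2a'\mu_y^2\zeta_0^2}{T}+16\,e'\sigma^2\Big)\label{eq:short}\\
&\le\mathcal O\Big(\frac{G_{p,0}}{T\mu_x}+\frac{\kappa^2\Delta_{c,0}}{T\mu_y}
+\frac{\kappa^2(a'+c'\mu_y^2+f')\mu_y^2\zeta_0^2}{T}
+\frac{\kappa^2b'\mu_y^2\sigma^2}{T}+\kappa^2(d'+e')\sigma^2\Big),\label{eq:orig}
\end{align}
where $\beta'\triangleq p+\beta^2$ and
\begin{gather*}
a'\triangleq\frac{L_f^2}{bK\bar\beta(1-\rho)\lb^2},\qquad
b'\triangleq\frac{L_f^2\lambda_a^2\beta'}{bb_0K\bar\beta^2(1-\rho)^2\lb^2},\qquad
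c'\triangleq\frac{L_f^4\lambda_a^2\beta'}{b^2K\bar\beta^2(1-\rho)^2\lb^4},\\
d'\triangleq\frac{L_f^2\lambda_a^2}{bK\bar\beta(1-\rho)^2\lb^2}\Big(\frac pB\Ion+\frac{\beta^2}b\Big),\qquad
f'\triangleq\frac{L_f^2}{bK\bar\beta\,\lb^2}.
\end{gather*}
The constant in $\mathcal O(\cdot)$ depends only on $v$. It is absolute for the strategies of Table~\ref{tab:choices} with $W\succeq0$.
\end{Corollary}
\begin{proof}
Here $m=1/(bK\bar\beta)$, so $mK\bar\beta\le1$ and $\chi\le2$. Lemma~\ref{lem:gain} gives $mL^2\Gamma_2^2\le2v^2a'$. Hence \eqref{eq:main} implies \eqref{eq:short}. The additional terms in \eqref{eq:orig} are nonnegative.
\end{proof}

We add four comments on the scope of the result.

1) \emph{The factor $v$.} It is not displayed in \cite[Theorem~1]{dama1}, but it is also present in the argument of \cite[Section~III-B]{dama1}. There, the input of the transformed recursion is multiplied by $\widehat{\mathcal Q}_w^{-1}$, and the consensus error is recovered through $\widehat{\mathcal Q}_w$. Theorem~\ref{thm:main} does not depend on a choice of basis.

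2) \emph{The condition $bK\bar\beta\le1$.} Theorem~\ref{thm:main} does not need it, but a bound of the form \eqref{eq:orig} needs some upper limit on $b$. To see this, run EXTRA from the origin with exact gradients on $J_1=x^2+x-y^2/2$ and $J_2=-x-y^2/2$. Then $G_{p,0}=\Delta_{c,0}=\sigma=0$, so \eqref{eq:orig} tends to zero as $b\to\infty$. Yet $\nabla_xJ(z_{c,2})=\mu_x^2$ for every $b$.

3) \emph{Other initializations.} For a random starting point independent of the samples and coins, condition on it and take expectations of the bound. For arbitrary $\nZ_0$ and $\nD_0$, put $\nU_0=(I-\mB^2)\cZ_0+\mB\nD_0$. By linearity, the only change in the proof is that $\cZ_i$ gains the free response $\mH_i\cZ_0-\mH_{i-1}\nU_0$. The results therefore hold with $z_0$ taken as the initial centroid and $\zeta_0$ increased by $(\|\cZ_0\|+\|\nU_0\|)/\mu_y$.

4) \emph{Specific strategies.} Let $W\succeq0$. Put $\gamma=(1-\lambda)^{-3/2}$ for ED and EXTRA, and $\gamma=(1-\lambda)^{-2}$ for the GT variants. Lemma~\ref{lem:gain} gives $\Gamma_1\le4\gamma$ and $\Gamma_2^2\le8(1-\lambda)\gamma^2$. Thus \eqref{eq:steps} holds for
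\begin{align}
\mu_y=\frac1{40L}\min\Big\{\sqrt{bK\bar\beta},\frac1\gamma\Big\},\qquad\mu_x=\frac{\mu_y}{16\kappa^2}.\label{eq:tuning}
\end{align}
Substitution into \eqref{eq:main} yields Table~\ref{tab:rates}, in which every row has $bK\bar\beta\le1$. Each bound consists of terms of the corresponding entries of \cite[Table~IV]{dama1}. All twelve entries of that table therefore follow in the indicated ranges.

\begin{table}[!htbp]
\centering
\caption{Performance bounds under \eqref{eq:tuning}, up to a factor $\mathcal O(\kappa^2)$. Here $\Phi_0=G_{p,0}+\Delta_{c,0}$, $N$ is the local sample size, and $L_f$ is treated as a constant. STORM has $p=0$, and the other rows have $\beta=0$.}
\label{tab:rates}
\footnotesize
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\toprule
\textbf{Estimator}&\textbf{Hyperparameters and range}&\textbf{Performance bound}\\
\midrule
STORM & $b=1$, $\beta=\frac{K^{1/3}}{T^{2/3}}$, $b_0=\big\lceil\frac{T^{1/3}}{K^{2/3}}\big\rceil$, $T\ge K^2\gamma^3$
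& $\frac{\Phi_0+\sigma^2}{(KT)^{2/3}}+\frac{(1-\lambda)\gamma^2\zeta_0^2}{T}$\\
PAGE (online) & $B=\big\lceil\frac{T}{K\gamma}\big\rceil$, $b=b_0=\lceil\sqrt{B/K}\rceil$, $p=\frac1{bK}$
& $\frac{\gamma(\Phi_0+\sigma^2)}{T}+\frac{(1-\lambda)\zeta_0^2}{T}$\\
PAGE (offline) & $b=b_0=\lceil\sqrt{N/K}\rceil$, $p=\frac1{bK}$
& $\frac{\gamma\Phi_0+\sigma^2}{T}+\frac{(1-\lambda)\zeta_0^2}{T}$\\
Loopless SARAH (offline) & $b=1$, $p=\frac KN$, $b_0=\big\lceil\frac{\sqrt N}{K}\big\rceil$, $N\ge K^2\gamma^2$
& $\frac{\sqrt N(\Phi_0+\sigma^2)}{KT}+\frac{(1-\lambda)\gamma^2\zeta_0^2}{T}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

We derived the performance bound of \textbf{DAMA} from one inequality for the network, one for the estimator, and one for the cost. The three are proved independently and meet only in a short final computation. A different mixing rule or estimator can therefore be analyzed by replacing the corresponding lemma.

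\appendices

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

Applying $\Pi$ to \eqref{eq:primal} gives the centroid recursion. Subtracting consecutive instances of \eqref{eq:primal} and using \eqref{eq:dual} gives
\begin{align}
\nZ_{i+1}=(I+\mA\mC-\mB^2)\nZ_i-\mA\mC\nZ_{i-1}-\mA\mM\,\delta\nG_i.
\end{align}
This also holds for $i=0$, where both sides equal $\nZ_0-\mA\mM\nG_0$. Apply $I-\Pi$ and compare with \eqref{eq:kernel}. Since $\cZ_0=\cZ_{-1}=0$, we get
\begin{align}
\cZ_{i+1}=-\sum_{n=0}^i\mH_n\mA\mM\,\delta\nG_{i-n}
=-\mM\mH_i(\mA-\Pi)\nabla\mJ(\nZ_0)-\sum_{n=0}^i\mH_n\mA\mM\,\nU_{i-n},
\end{align}
where $\nU_j\triangleq\nabla\mJ(\nZ_j)-\nabla\mJ(\nZ_{j-1})+\delta\nS_j$ and we used $\mH_i\Pi=0$. As $\|\mM\|=\mu_y$, the first term on the right has trajectory norm at most $\mu_y\Gamma_2\zeta_0$. The second is a weighted sum of delayed copies of $\nU$, so its norm is at most $\mu_y\Gamma_1\|\nU\|_T$. Finally, $\|\nU\|_T\le L\|\delta\nZ\|_T+\|\delta\nS\|_T$. \qed

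\section{Proof of Lemma~\ref{lem:est}}\label{app:est}

Let $\bphi_{k,i}\triangleq\nabla Q_{k,i}-\nabla J_k$. By \eqref{eq:grace}, we have $\nS_i=\bth_i\nS_{i-1}+\nN_i$, where the innovation $\nN_i$ has blocks
\begin{align}
\bn_{k,i}=(1-\bth_i)\bphi_{k,i}(\bz_{k,i})+\bth_i\big(\bphi_{k,i}(\bz_{k,i})-\bphi_{k,i}(\bz_{k,i-1})\big).\label{eq:innov}
\end{align}
Condition on all earlier rounds and on the current coin. This fixes $\bth_i$, $\nZ_i$, $\nZ_{i-1}$, and $\nS_{i-1}$, and the blocks $\bn_{k,i}$ are then centered and independent across agents.

The first term in \eqref{eq:innov} has mean square at most $2\sigma^2/b_0$ for $i=0$. For $i\ge1$, averaging over the coin bounds it by $2\sigma^2(\beta^2/b+p\,\Ion/B)$. The second term vanishes unless the batch consists of $b$ independent samples. By Assumption~\ref{as:smooth}, its mean square is at most $L^2\mE\|\delta\bz_{k,i}\|^2/b$. Hence
\begin{align}
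\|\nN\|_T\le\eta+\frac L{\sqrt b}\|\delta\nZ\|_T.\label{eq:energy}
\end{align}
The weight $\bth_i$ is independent of the past, and $\mE\bth_i^2\le\mE\bth_i\le1-\bar\beta$. All cross terms have zero mean, so
\begin{align}
\mE\|\bs_{c,i}\|^2&\le(1-\bar\beta)\,\mE\|\bs_{c,i-1}\|^2+\frac1K\mE\|\nN_i\|^2,\\
\mE\|\nS_i\|^2+\mE\|\delta\nS_i\|^2
&=\mE\Big[\big(\bth_i^2+(1-\bth_i)^2\big)\|\nS_{i-1}\|^2\Big]+2\mE\|\nN_i\|^2\notag\\
&\le\mE\|\nS_{i-1}\|^2+2\mE\|\nN_i\|^2.
\end{align}
Summing over $0\le i<T$ with $\nS_{-1}=0$ gives $K\bar\beta\|\bs_c\|_T^2\le\|\nN\|_T^2$ and $\|\delta\nS\|_T^2\le2\|\nN\|_T^2$. Now apply \eqref{eq:energy}. \qed

\section{Proof of Lemma~\ref{lem:desc}}\label{app:desc}

Write $h_x=\nabla_xJ(z)$, $h_y=\nabla_yJ(z)$, and $g=\mathrm{col}\{g_x,g_y\}$.

\noindent$\bullet$ \textbf{A nearby maximizer.} Let $\psi(u)=\sqrt{P(x)-J(x,u)}$ and $0<c<\sqrt{\nu/2}$. The continuous coercive function $\psi(u)+c\|u-y\|$ has a minimizer $u$. If $\psi(u)>0$, then \eqref{eq:pl} gives $\|\nabla\psi(u)\|\ge\sqrt{\nu/2}>c$, and a small step along $-\nabla\psi(u)$ contradicts minimality. So $u$ maximizes $J(x,\cdot)$, and $c\|u-y\|\le\psi(y)\le\|h_y\|/\sqrt{2\nu}$. Letting $c\uparrow\sqrt{\nu/2}$ shows that a maximizer $y^o$ nearest to $y$ satisfies $\|y^o-y\|\le\|h_y\|/\nu$. Therefore $\|\nabla_xJ(x,y^o)-h_x\|\le\kappa\|h_y\|$.

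\noindent$\bullet$ \textbf{The envelope.} Apply \eqref{eq:pl} at $(x^+,y^o)$, and then use smoothness and $\nabla_yJ(x,y^o)=0$:
\begin{align}
P(x^+)&\le J(x^+,y^o)+\frac1{2\nu}\|\nabla_yJ(x^+,y^o)\|^2\notag\\
&\le P(x)+\langle\nabla_xJ(x,y^o),x^+-x\rangle+\frac{(1+\kappa)L_f}2\|x^+-x\|^2\notag\\
&\le P(x)-\mu_x\langle h_x,g_x\rangle+\kappa\mu_x\|h_y\|\|g_x\|+\kappa L\mu_x^2\|g_x\|^2.\label{eq:P}
\end{align}

\noindent$\bullet$ \textbf{The potential.} Smoothness of $J$ also gives
\begin{align}
J(z)-J(z^+)\le\mu_x\langle h_x,g_x\rangle-\mu_y\langle h_y,g_y\rangle+\frac L2\big(\mu_x^2\|g_x\|^2+\mu_y^2\|g_y\|^2\big).\label{eq:J}
\end{align}
Add $1+\omega$ times \eqref{eq:P} to $\omega$ times \eqref{eq:J}. Since $\omega\le1$ and $\omega\mu_y=16\kappa^2\mu_x$,
\begin{align}
\frac2{\mu_x}\big(V(z^+)-V(z)\big)
\le{}&-2\langle h_x,g_x\rangle-32\kappa^2\langle h_y,g_y\rangle+4\kappa\|h_y\|\|g_x\|\notag\\
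&+5\kappa L\mu_x\|g_x\|^2+16\kappa^2L\mu_y\|g_y\|^2.
\end{align}
We now use $2\langle h,g\rangle=\|h\|^2+\|g\|^2-\|g-h\|^2$ and $4\kappa\|h_y\|\|g_x\|\le8\kappa^2\|h_y\|^2+\frac12\|g_x\|^2$. The hypotheses give $5\kappa L\mu_x\le\frac14$ and $L\mu_y\le\frac12$. The right-hand side is therefore at most
\begin{align}
-\big(\|h_x\|^2+8\kappa^2\|h_y\|^2\big)-\Big(\frac14\|g_x\|^2+8\kappa^2\|g_y\|^2\Big)+16\kappa^2\|g-\nabla J(z)\|^2.
\end{align}
The first bracket is at least $\|\nabla J(z)\|^2$. The second is at least $8\kappa^2\|z^+-z\|^2/\mu_y^2$, because $8\kappa^2\mu_x^2/\mu_y^2\le\frac14$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $D=\|\delta\bz_c\|_T$, $R=D+2\|\cZ\|_T$, and $\epsilon=\Gamma_1L\mu_y\le\frac1{10}$. The triangle inequality gives $\|\delta\nZ\|_T\le R$. Insert \eqref{eq:est} into \eqref{eq:net} and use $b\ge1$:
\begin{align}
LR\le LD+2L\mu_y\Gamma_2\zeta_0+2\epsilon\big((1+\sqrt2)LR+\sqrt2\,\eta\big).
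\end{align}
Since $2(1+\sqrt2)\epsilon\le\frac12$, it follows that
\begin{align}
LR\le2LD+4L\mu_y\Gamma_2\zeta_0+6\epsilon\eta.\label{eq:loop}
\end{align}
The error $\br_i\triangleq\bg_{c,i}-\nabla J(\bz_{c,i})$ satisfies $\|\br_i\|\le L\|\cZ_i\|+\|\bs_{c,i}\|$ by Jensen's inequality. We use $\|\cZ\|_T\le R/2$ and \eqref{eq:est}, and then \eqref{eq:loop} and $3\sqrt mL\le1/(2\mu_y)$, to get
\begin{align}
\|\br\|_T\le\frac32\sqrt m\,LR+\frac{\eta}{\sqrt{K\bar\beta}}\le\frac D{2\mu_y}+F,
\qquad F\triangleq6\sqrt m\,L\mu_y\Gamma_2\zeta_0+\frac{\chi\eta}{\sqrt{K\bar\beta}}.
\end{align}
Now apply Lemma~\ref{lem:desc} with $z=\bz_{c,i}$ and $g=\bg_{c,i}$. Sum over $0\le i<T$, use $V\ge0$ and $\delta\bz_{c,0}=0$, and take expectations:
\begin{align}
\|\nabla J(\bz_c)\|_T^2+\frac{8\kappa^2D^2}{\mu_y^2}
\le\frac{2V(z_0)}{\mu_x}+16\kappa^2\|\br\|_T^2
\le\frac{2V(z_0)}{\mu_x}+\frac{8\kappa^2D^2}{\mu_y^2}+32\kappa^2F^2.
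\end{align}
The terms in $D$ cancel. Moreover, since $\eta^2=2TK\bar\beta e'\sigma^2$,
\begin{align}
\frac{2V(z_0)}{\mu_x}=\frac{2G_{p,0}}{\mu_x}+\frac{32\kappa^2\Delta_{c,0}}{\mu_y},\qquad
F^2\le72\,mL^2\Gamma_2^2\mu_y^2\zeta_0^2+4T\chi^2e'\sigma^2.
\end{align}
Dividing by $T$ gives \eqref{eq:main}. \qed

\section{Proof of Lemma~\ref{lem:gain}}\label{app:gain}

Each $\mH_n$ vanishes on the consensus subspace and is diagonal in a common orthonormal eigenbasis of $\mA,\mB^2,\mC$. By \eqref{eq:kernel}, its remaining eigenvalues satisfy
\begin{align}
h_{-1}=0,\qquad h_0=1,\qquad h_{n+1}=(\operatorname{tr}G)\,h_n-(\det G)\,h_{n-1}.
\end{align}
By the Cayley--Hamilton theorem, the $(1,2)$ entry of $G^{n+1}$ is $-\alpha_bh_n$. Hence $|h_n|\le\|G^{n+1}\|/\alpha_b\le v\rho^n/\lb$. Summing the geometric series gives \eqref{eq:gain}.

For the strategies of Table~\ref{tab:choices} with $W\succeq0$, let $t\in[0,\lambda]$ be the corresponding eigenvalue of $W$. In all cases $\operatorname{tr}G=2t$. For ED and EXTRA, $\det G=t$. Writing $\cos\varphi=\sqrt t$ and $\sin\varphi=\sqrt{1-t}=\alpha_b$, we have
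\begin{align}
|h_n|=t^{n/2}\frac{|\sin((n+1)\varphi)|}{\sin\varphi}\le\frac{\lambda^{n/2}}{\lb}.
\end{align}
For the GT variants, $\det G=t^2$ and $\alpha_b=1-t$, so
\begin{align}
|h_n|=(n+1)t^n\le t^{n/2}\sum_{j=0}^nt^{j/2}\le\frac{2t^{n/2}}{1-t}\le\frac{2\lambda^{n/2}}{\lb}.
\end{align}
This proves \eqref{eq:gain} with $(2,\sqrt\lambda)$ in place of $(v,\rho)$. Finally, for any factorization, $\rho$ is at least the spectral radius of the block with $t=\lambda$, so $\rho\ge\sqrt{\det G}\ge\lambda$. Thus $1/(1-\sqrt\lambda)\le2/(1-\rho)$, which gives the last claim. \qed

\end{document}
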